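# A Short Proof of the Nested Greedy Bound for Two-Level Dynamic Rankings

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-level rankings can be built by a greedy algorithm that selects rows, each of which is itself built greedily. Raman, Joachims and Shivaswamy showed that this algorithm achieves a $1-e^{-(1-1/e)}$ approximation for nested submodular maximization. We give a short, self-contained proof in which one inequality serves both levels. For their retrieval measures, this inequality follows directly from concavity, so no submodularity theory is needed. In addition to the proof, we show that the bound does not extend to two features of the retrieval model that the original analysis leaves out, namely position-dependent discounts and the ban on repeated documents.

## 1. Introduction

An ambiguous query calls for results on many intents, and also for several results on each. Two-level rankings [7] meet both needs by attaching an expandable list of documents to each top-level result. They are computed by two greedy loops, one inside the other. The main theoretical result of [7], its Lemma 1, is that nested greedy attains a fraction $1-e^{-(1-1/e)}\approx 0.4685$ of the optimum of a nested submodular problem.

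The proof in [7] treats the loops separately. It asserts submodularity at both levels, cites the theorem of Nemhauser, Wolsey and Fisher [5] for the inner loop, and solves a recurrence by induction for the outer loop. How much of this is needed?

We show that one observation suffices: *if a target consists of $k$ pieces, then adding one of them closes at least $1/k$ of the gap to the target.* We use it to select a row of the optimal ranking, and again to follow the algorithm's attempt to build that row. This proves the bound for every nested submodular problem, without appeal to any approximation theorem.

Finally, we examine the scope of the bound. The analysis in [7] assumes that order does not affect value and that any row can be added at any time. The retrieval model in [7] also permits position-dependent discounts, and its pseudocode forbids reusing a document. We show that the bound is false with either feature, so no proof can cover these broader readings.

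## 2. Related Work

The analysis of greedy submodular maximization goes back to Nemhauser, Wolsey and Fisher [5]. Both inequality (3) below and the geometric decay of the gap are due to them, and the gap formulation is standard (see [4]). Hochbaum and Pathria [2] showed that $\beta$-approximate greedy steps give a ratio of $1-e^{-\beta}$ for coverage. Goundan and Schulz [1] extended this to monotone submodular functions.

The shortest earlier route we know to the retrieval guarantee combines these results. One verifies submodularity at both levels, derives (3) by telescoping, proves the approximate-step theorem of [1], and applies that theorem twice. We replace the first two stages by a sum of chord inequalities, which is the usual proof of Petrović's inequality [6]. We replace the last two by following one candidate row per round.

This is a saving in steps, and the mechanism remains the classical one. The saving is larger relative to [7] than relative to the combined route. For an abstract submodular objective, our proof is essentially that route carried out directly.

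Kleinberg, Ryu and Tardos [3] study objectives that depend on position, and show that greedy can lose a factor of two on them. Our example in Section 6.1 applies the mechanism of their tight example at both levels.

## 3. Two-Level Rankings

Let $\mathcal D$ be a finite set of documents. A **row** $(h,T)$ consists of a **head** $h\in\mathcal D$ and a set $T\subseteq\mathcal D\setminus\{h\}$ of **tail** documents. A **ranking** $\Theta$ is a list of rows. We seek a ranking of **length** $L\ge1$ and **width** $W<|\mathcal D|$, meaning $L$ rows with $W$ tail documents each.

We write $\oplus$ both for appending a row to a ranking and for inserting a document into a tail set. Inserting a document that is already in the set changes nothing. Until Section 6, different rows may share documents.

## 4. Performance Measures

Each intent $t$ has a probability $p_t$, and each document $d$ has a relevance $u_t(d)\ge0$ to it. Let $g:[0,\infty)\to[0,\infty)$ be concave and non-decreasing with $g(0)=0$. If row $i$ has head $h_i$ and tail documents $d_{i1},d_{i2},\dots$, the measure of [7] is

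$$
U_g(\Theta)=\sum_t p_t\; g\Big(\sum_i\Big[\gamma_i\,u_t(h_i)+\sum_j\gamma_{ij}\,u_t(h_i)\,u_t(d_{ij})\Big]\Big), \tag{1}
$$

where $\gamma_i,\gamma_{ij}\ge0$ are discount factors. We call the discounts **constant** if all $\gamma_i$ are equal and all $\gamma_{ij}$ are equal, as in the experiments of [7].

More abstractly, an objective $f$ with $f(\emptyset)=0$ is **nested submodular** if the following functions are monotone and submodular:

- the **outer function** $\Theta\mapsto f(\Theta)$, which does not depend on the order of the rows;
- for every $\Theta$ and $h$, the **inner function** $T\mapsto f(\Theta\oplus(h,T))$.

Here a function $F$ is *monotone* if the **gain** $F(X\oplus y)-F(X)$ is never negative. It is *submodular* if this gain never increases when $X$ grows.

## 5. Analyzing the Nested Greedy Algorithm

In this section, we state the algorithm, establish the inequality, and derive the guarantee. Ties may be broken arbitrarily.

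> **Algorithm 1** (nested greedy [7]). Start with $\Theta=\emptyset$ and perform $L$ rounds of the following.
>
> 1. For every head $h$, build a candidate row $(h,T)$. Start with $T=\emptyset$ and, $W$ times, insert the document $d\notin T\cup\{h\}$ that maximizes $f(\Theta\oplus(h,T\oplus d))$.
> 2. Append to $\Theta$ the candidate row with the largest gain.

Throughout this section, $f$ is either a measure (1) with constant discounts or any nested submodular objective. In both cases its outer and inner functions are monotone.

**Lemma 1.** *Let $F$ be the outer function or an inner function of $f$. For every $X$, and every $Y$ consisting of $k\ge1$ elements $y_1,\dots,y_k$, some $y_j$ satisfies*

$$
F(X\oplus y_j)-F(X)\ \ge\ \frac{F(Y)-F(X)}{k}. \tag{2}
$$

*Proof.* It suffices to show

$$
\sum_{j=1}^k\big(F(X\oplus y_j)-F(X)\big)\ \ge\ F(Y)-F(X). \tag{3}
$$

For the measure (1), fix an intent. Let $x$ be the argument of $g$ at $X$, let $a_j\ge0$ be its increase when $y_j$ is added, and put $s=\sum_j a_j$. If $s>0$, concavity gives
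$$g(x+a_j)-g(x)\ \ge\ \frac{a_j}{s}\big(g(x+s)-g(x)\big).$$
Hence the left-hand sides sum to at least $g(x+s)-g(x)$, which also holds if $s=0$. The argument of $g$ at $Y$ is at most $x+s$, so averaging over intents gives (3).

For a nested submodular objective, add $y_1,\dots,y_k$ to $X$ in turn. The value rises to at least $F(Y)$, and the $j$th increment is at most the $j$th term of (3). ∎

**Theorem 1.** *Let $\beta=1-1/e$. For every ranking $\Theta^*$ of length $L$ and width $W$, the output of Algorithm 1 has value at least*

$$
\Big(1-\big(1-\tfrac{\beta}{L}\big)^L\Big)f(\Theta^*)\ \ge\ \big(1-e^{-(1-1/e)}\big)f(\Theta^*).
$$

*Proof.* Consider a round that starts from $\Theta$, with gap $G=f(\Theta^*)-f(\Theta)$. By (2), some row $(h,T^*)$ of $\Theta^*$ has gain $\Delta\ge G/L$.

Follow the candidate row $(h,T)$ with the same head. Its shortfall
$$f(\Theta\oplus(h,T^*))-f(\Theta\oplus(h,T))$$
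is initially at most $\Delta$, by monotonicity. By (2) with $Y=T^*$, each greedy insertion leaves at most $1-1/W$ times the previous shortfall. (If the document supplied by (2) is already in $T$, its gain is zero, and any insertion does as well.) The final shortfall is therefore at most $(1-1/W)^W\Delta\le\Delta/e$. If $W=0$, it is zero.

So this candidate gains at least $\beta\Delta\ge\beta G/L$, and the round leaves a gap of at most $(1-\beta/L)G$. After $L$ rounds the gap is at most $(1-\beta/L)^Lf(\Theta^*)\le e^{-\beta}f(\Theta^*)$. ∎

## 6. Limits of the Guarantee

The proof is now complete. This section shows that the two conventions it shares with the analysis in [7] cannot be dropped.

### 6.1 Position-Dependent Discounts

When discounts vary, tail documents occupy positions in the order of their insertion. Take $L=W=2$ and $g(x)=\min(x,1)$, with the non-increasing discounts
$$\gamma_1=\gamma_2=0,\qquad \gamma_{11}=1,\qquad \gamma_{12}=0.1,\qquad \gamma_{21}=\gamma_{22}=0.01.$$
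The probabilities and relevances are as follows.

| Intent | $p_t$ | $A$ | $A'$ | $H$ | $B$ | $C$ | $Z$ |
|---|---|---|---|---|---|---|---|
| $t_1$ | 0.40 | 10 | 10 | 0 | 0 | 0 | 0 |
| $t_2$ | 0.35 | 0 | 0 | 1 | 10 | 0 | 0 |
| $t_3$ | 0.25 | 0 | 0 | 1 | 0 | 1 | 0 |

The ranking with rows $(H;C,B)$ and $(A;A',Z)$ has value $1$.

In the first round of Algorithm 1, head $H$ takes $B$ and then $C$, for a gain of $0.375$. Heads $B$, $C$ and $Z$ gain at most $0.35$. Heads $A$ and $A'$ gain $0.4$, so the selected row serves only $t_1$.

The second row adds at most $0.1$ to the argument of $g$ for $t_2$, and at most $0.01$ for $t_3$. The output thus has value at most $0.4+0.035+0.0025=0.4375$, which is below the bound. This holds whether or not documents may be reused.

### 6.2 Forbidding Repeated Documents

The pseudocode in [7] discards a document once it appears in $\Theta$. We call this the **no-repeat variant**. It can waste valuable heads by using them as tail documents.

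Take $g(x)=x$, all discounts equal to $1$, binary relevance, $W\ge1$ and $L=W+1$. There is an intent $t_0$ of weight $2$, and an intent $t_{ij}$ of weight $1$ for each $1\le i\le L$ and $1\le j\le W$. Normalizing the weights does not affect ratios. Document $h_i$ is relevant to $t_0,t_{i1},\dots,t_{iW}$, and document $d_{ij}$ is relevant only to $t_{ij}$.

The disjoint rows $(h_i;d_{i1},\dots,d_{iW})$ are worth $2W+2$ each, for a total of $2(W+1)^2$.

Under head $h_i$, however, any other $h_{i'}$ gains $2$, while every remaining document gains at most $1$. This candidate row therefore contains all of $h_1,\dots,h_L$ and is worth $3W+2$. Such a row wins the first round, since a row headed by $d_{ij}$ is worth at most $2$. Each of the $W$ later rows is then worth $1$. The approximation ratio is at most
$$\frac{4W+2}{2(W+1)^2},$$
which equals $0.4375$ at $W=3$ and tends to zero as $W$ grows.

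The argument of Section 5 shows that order $1/W$ is the correct worst case.

**Proposition 1.** *Suppose the discounts are constant and $|\mathcal D|\ge L(W+1)$. Let $\Theta$ be the output of the no-repeat variant, and let $\Theta^*$ be any ranking of length $L$ and width $W$ without repeated documents. Then*
$$U_g(\Theta)\ \ge\ \frac{\beta}{W+1+\beta}\,U_g(\Theta^*).$$

*Proof.* Assign each row of $\Theta^*$ to the first round whose selected row shares a document with it. The rows of $\Theta^*$ are disjoint, so each round receives at most $W+1$ of them. There are only $L$ rows in all, so those that share no document with $\Theta$ can also be assigned within this limit.

All documents of a row are available at the start of its assigned round. By the shortfall argument in the proof of Theorem 1, that round gains at least $\beta$ times the row's gain at that time. By concavity, the row's gain over the final ranking $\Theta$ is no larger. The gains of the rounds sum to $U_g(\Theta)$, so (3) yields
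$$U_g(\Theta^*)-U_g(\Theta)\le\frac{W+1}{\beta}\,U_g(\Theta).$$
Rearranging gives the claim. ∎

## 7. Conclusions and Future Work

We derived the nested greedy bound from one inequality, used once for rows and once for documents. For the retrieval measures with constant discounts, this inequality is an immediate consequence of concavity. We also showed that the bound fails under position-dependent discounts, and that the no-repeat variant has a worst-case ratio of order $1/W$.

Two questions remain. First, our discount example uses graded relevance, and we do not know whether the bound survives discounting when relevance is binary and reuse is allowed. Second, it would be useful to know whether an efficient algorithm that can promote a tail document to a head recovers the original constant without repetitions.
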